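# On the path consistency of the non-negative garrotte: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Summary.** Yuan and Lin (2007) gave sufficient conditions for the non-negative garrotte to turn a consistent initial estimate into one that also selects the right variables, and asked whether a slower rate of convergence is the price. We give a necessary and sufficient condition, together with the exact range of admissible tuning parameters and the exact rate in any norm. No assumption is made on the design or on the number of predictors. For the least squares initial estimate and a non-degenerate design, we show that, unless the coefficients are very small, path consistency holds if and only if an explicit sum of normal tail probabilities tends to 0. For weaker signals we find sharp thresholds. It follows that the theorem of Yuan and Lin can fail when the number of important variables grows, and that a loss of rate can be unavoidable, though only when that number is large. All the theorems also hold for the adaptive lasso.

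*Keywords*: Adaptive lasso; Convergence rate; Non-negative garrotte; Path consistency; Sharp threshold; Variable selection

## 1. Introduction

Suppose that a response and $p$ predictors are recorded on $n$ units, and that

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n).\tag{1}$$

The design is deterministic and scaled so that $\Sigma=X'X/n$ has unit diagonal. The noise level $\sigma>0$ is fixed, whereas $p$, $X$ and $\beta$ may change with $n$. Write $\mathcal I=\{i:\beta_i\ne0\}$ for the important variables and $\mathcal J$ for the redundant ones. Their numbers are $s\ge1$ and $q\ge1$. Put $\rho=\min_{i\in\mathcal I}|\beta_i|$ and $v=\sigma/\sqrt n$.

The non-negative garrotte of Breiman (1995) rescales an initial estimate $b$. With $Z_j=X_jb_j$ and a tuning parameter $\lambda>0$, it minimizes

$$\frac12\|Y-Zd\|_2^2+n\lambda\sum_{j=1}^pd_j\qquad\text{over } d_1,\dots,d_p\ge0,\tag{2}$$

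and reports $\hat\beta_j(\lambda)=d_jb_j$. If $\Sigma=I$ and $b$ is the least squares estimate, variable $j$ is kept exactly when $b_j^2>\lambda$. With correlated predictors, shrinking the important coefficients leaves a residual that a redundant predictor may pick up, and this effect can accumulate over the $s$ coefficients.

Theorem 1 of Yuan and Lin (2007) assumes that $\|b-\beta\|_\infty=O_p(\delta)$ with $\delta\to0$, and that the smallest eigenvalue of $\Sigma$ is bounded away from 0. It states that, if $\lambda\to0$ and $\delta=o(\lambda)$, each redundant variable is removed with probability tending to 1 and each important coefficient has error $O_p(\lambda)$. They remarked that $p$ need not be fixed. They left open whether the loss from $\delta$ to $\lambda$ is unavoidable.

Later work has supplied other sufficient conditions, mostly for the closely related adaptive lasso. Zou (2006) proved its oracle property for fixed $p$, and Huang *et al.* (2008) treated large $p$. Zhang *et al.* (2008) obtained selection consistency and the oracle property of the garrotte in high dimensions, assuming that the rows of $\Sigma_{\mathcal{JI}}\Sigma_{\mathcal{II}}^{-1}$ have bounded $l_1$-norms. Zhou *et al.* (2009) allowed these norms to grow, which for a general design requires $\rho$ to be at least of order $\delta\sqrt s$. van de Geer *et al.* (2011) showed that an irrepresentable condition on the realized weights is essentially necessary, and gave a design for which the factor $\sqrt s$ is needed. For the lasso there are nearly exact criteria that apply to each given design (Zhao and Yu, 2006; Wainwright, 2009). To our knowledge there is no such criterion, in terms of non-random quantities, for the garrotte or the adaptive lasso in growing dimension.

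We provide one. Our first theorem identifies exactly the designs and coefficients for which every initial estimate of a given accuracy yields a consistent path, and determines the best rate on that path. It implies that the factor $\sqrt s$ is needed only for a vanishing fraction of sign patterns when $s$ is large compared with $\log p$. The remaining theorems concern Breiman's original estimator, for which we obtain an exact criterion and sharp constants.

Section 2 states the results. Section 3 works out three examples analytically, and Section 4 concludes. The proofs are collected in Appendix A.

## 2. Path consistency

Call $\lambda>0$ *correct* if problem (2) has a unique solution and $\operatorname{sgn}\hat\beta(\lambda)=\operatorname{sgn}\beta$. For a norm $\|\cdot\|$ on $\mathbb R^s$, which may depend on $n$, the best error among the correct points of the path is

$$\mathcal E=\inf\{\|\hat\beta_{\mathcal I}(\lambda)-\beta_{\mathcal I}\|:\lambda\text{ is correct}\},\qquad\inf\emptyset=\infty .$$

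A subscript indicates a particular norm. Because coefficients may shrink with $n$, we judge consistency in the relative norm $\|x\|_{\rm rel}=\max_{i\in\mathcal I}|x_i/\beta_i|$. The garrotte is *path consistent* if $\mathcal E_{\rm rel}\to0$ in probability. For fixed $\beta$ and a non-singular design this is the notion of Yuan and Lin (2007).

When $X_{\mathcal I}$ has full column rank, put

$$G=\Sigma_{\mathcal{II}}^{-1},\qquad\theta_j=G\Sigma_{\mathcal Ij},\qquad\beta^{\rm o}=GX_{\mathcal I}'Y/n,\qquad\xi_j=X_j'(Y-X_{\mathcal I}\beta^{\rm o})/n\quad(j\in\mathcal J).$$

Thus $\beta^{\rm o}$ is the oracle least squares estimate. Its error $e=\beta^{\rm o}-\beta_{\mathcal I}$ and the vector $\xi$ are independent, centred and normal. Reciprocals of vectors are taken coordinatewise. We start from the Karush–Kuhn–Tucker conditions, in essentially the form of lemma 2.1 of Zhang *et al.* (2008).

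**Lemma 1.** If $\lambda$ is correct, then $X_{\mathcal I}$ has full column rank, $\operatorname{sgn}b_{\mathcal I}=\operatorname{sgn}\beta_{\mathcal I}$, and

$$\hat\beta_{\mathcal I}(\lambda)=\beta^{\rm o}-\lambda Gb_{\mathcal I}^{-1},\tag{3}$$

$$b_j(\xi_j/\lambda+\theta_j'b_{\mathcal I}^{-1})\le1,\qquad j\in\mathcal J.\tag{4}$$

Conversely, $\lambda$ is correct if the rank and sign conditions hold, the right-hand side of (3) has the signs of $\beta_{\mathcal I}$, and the inequalities (4) are strict.

### 2.1. General initial estimate

Let $\mathcal B$, which may depend on $n$, be the closed unit ball of a norm on $\mathbb R^p$ that is invariant under sign changes of the coordinates. A random vector $b$ is *$\mathcal B$-consistent* if $b-\beta$ is $O_p(1)$ in this norm. The $l_\infty$-ball of radius $\delta$ gives the hypothesis of Yuan and Lin (2007), whereas $l_1$- and $l_2$-balls suit the lasso. Put

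$$\delta_j=\max_{h\in\mathcal B}|h_j|,\qquad\mathcal W=\{(1/\beta_i+h_i/\beta_i^2)_{i\in\mathcal I}:h\in\mathcal B\},$$

and define the non-random quantities

$$\eta=\max_{i\in\mathcal I}\frac{\delta_i}{|\beta_i|},\qquad A=\max_{j\in\mathcal J}\max_{w\in\mathcal W}\delta_j|\theta_j'w|,\qquad\ell=E\max_{j\in\mathcal J}\delta_j|\xi_j|,$$

$$K=\max_{w\in\mathcal W}\|Gw\|,\qquad R=E\|e\|+\ell K .$$

**Theorem 1.** Let $p$, $X$, $\beta$ and $\mathcal B$ be arbitrary.

(a) The garrotte is path consistent for every $\mathcal B$-consistent initial estimate if and only if $X_{\mathcal I}$ has full column rank for all large $n$ and

$$\eta\to0,\qquad A\to0,\qquad R_{\rm rel}\to0.\tag{5}$$

Suppose that these conditions hold.

(b) Let $\lambda$ be a deterministic sequence. In order that, for every $\mathcal B$-consistent $b$, it be correct with probability tending to 1 and give $\|\hat\beta_{\mathcal I}(\lambda)-\beta_{\mathcal I}\|_{\rm rel}=o_p(1)$, it is necessary and sufficient that $\ell=o(\lambda)$ and $\lambda K_{\rm rel}\to0$. In that case $\|\hat\beta_{\mathcal I}(\lambda)-\beta^{\rm o}\|=O_p(\lambda K)$ in any norm.

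(c) In any norm, $\mathcal E=O_p(R)$ for every $\mathcal B$-consistent $b$. There is also a $\mathcal B$-consistent $b$ for which $P(\mathcal E\ge R/6)\ge1/22$ for all large $n$.

For the $l_\infty$-ball of radius $\delta$,

$$A=\max_{j\in\mathcal J}\Big(\delta\,|\theta_j'\beta_{\mathcal I}^{-1}|+\delta^2\sum_{i\in\mathcal I}|\theta_{ji}|/\beta_i^2\Big).\tag{6}$$

The earlier conditions control $\delta\|\theta_j\|_1/\rho$. Formula (6) shows that the $l_1$-norm matters only at second order in $\delta$. The first-order term is a signed sum, in which cancellation can occur.

To measure the gain, fix $X$, $\mathcal I$ and the absolute values $|\beta_i|$. We say that a statement holds *for almost all signs* if it holds whenever $\operatorname{sgn}\beta_{\mathcal I}$ is taken from certain sets that contain a fraction $1-o(1)$ of the $2^s$ sign vectors. Generic signs were used in the analysis of the lasso by Candès and Plan (2009). From now on $\kappa\in(0,1)$ is a constant.

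**Corollary 1.** Suppose that $\Sigma_{\mathcal{II}}\succeq\kappa I$ and $\log p=o(n\rho^2)$.

(a) If $\delta(s^{1/4}+\sqrt{\log p})=o(\rho)$ then, for almost all signs, the garrotte is path consistent whenever $\|b-\beta\|_\infty=O_p(\delta)$.

(b) If $\delta\sqrt{\log p}=o(\rho)$ then, for almost all signs, it is path consistent whenever $\|b-\beta\|_2=O_p(\delta)$.

(c) If (5) holds for the $l_\infty$-ball of radius $\delta$ and $\|b-\beta\|_\infty=O_p(\delta)$, then

$$\mathcal E_\infty=O_p\Bigg(\sqrt{\frac{\log(1+s)}n}+\delta\sqrt{\frac{s\log p}{n\rho^2}}\Bigg).\tag{7}$$

The exponent $1/4$ cannot be lowered. If $|\beta_i|=\rho$ for all $i\in\mathcal I$ and some $\theta_j$ has all entries of order $s^{-1/2}$, then (6) is at least of order $\delta^2\sqrt s/\rho^2$ for every sign vector.

Part (b) applies to the lasso as initial estimate when $p>n$. Under the restricted eigenvalue condition RE$(s,s,3)$, with constant bounded away from 0, the suitably tuned lasso has $l_2$-error $O_p\{\sqrt{s\log(p)/n}\}$ (Bickel *et al.*, 2009, theorem 7.2). Hence $s\log^2p=o(n\rho^2)$ suffices for almost all signs. Under the same design condition, corollary 4.4 of Zhou *et al.* (2009), which covers all signs, needs $n\rho^2$ to be at least of order $s^2\log p$.

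Theorem 1(c) answers the question about rates for each design, and (7) gives a simple summary. Its first term is the usual bound for the oracle. Its second term is $O(\delta)$ when $s\log p=O(n\rho^2)$, so selection then costs nothing. Outside this range a loss can be unavoidable, and Section 3.2 shows that (7) is attained.

### 2.2. Least squares initial estimate

The necessity statements in theorem 1 concern the whole class of initial estimates of a given accuracy, and the unfavourable members in the proof depend on $\beta$. A particular estimate may do better. In this subsection and the next, $b$ is the least squares estimate. Write $\Omega=\Sigma^{-1}$, and let $\bar\Phi=1-\Phi$ be the standard normal tail function. We use the conventions $1/0=\infty$ and $\bar\Phi(\infty)=0$.

**Theorem 2.** Suppose that $\Sigma\succeq\kappa I$ and $\sqrt s\log^2p=o(n\rho^2)$. The garrotte is path consistent if and only if

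$$T=\sum_{j\in\mathcal J}\bar\Phi\Bigg(\frac{\sqrt n}{\sigma\,|\theta_j'\beta_{\mathcal I}^{-1}|\sqrt{\Omega_{jj}}}\Bigg)\to0.\tag{8}$$

If $T\to\infty$ then, with probability tending to 1, no $\lambda$ is correct.

The design assumption is that of Yuan and Lin (2007). It forces $p\le n$, so the assumption on $\rho$ holds automatically if $\rho$ is bounded away from 0, and even if $n^{-1/4}\log n=o(\rho)$. Condition (8) plays the part of the irrepresentable condition of the lasso. It involves $\beta_{\mathcal I}^{-1}$ in place of $\operatorname{sgn}\beta_{\mathcal I}$, and its tolerance grows with $n$.

**Corollary 2.** Under the assumptions of theorem 2, the garrotte is path consistent for almost all signs. It is path consistent for all signs in each of the following cases:

(a) the largest eigenvalue of $\Sigma$ is bounded and $\sum_{i\in\mathcal I}\beta_i^{-2}=o(n)$;

(b) $q\to\infty$ and

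$$n\ge n^*=\frac{1-\kappa}{2\kappa^2}\,\sigma^2\log(q)\sum_{i\in\mathcal I}\beta_i^{-2}.\tag{9}$$

The constant in (9) is the best possible for every $\kappa$, as Section 3.1 shows.

### 2.3. Weak signals

For smaller coefficients the bias of $1/b_i$ as an estimate of $1/\beta_i$ must be taken into account. Define

$$\psi_i(x)=\frac1{\beta_i\max(x/\beta_i,1/2)},\qquad\bar w_i=E\psi_i(b_i),\qquad a_j=\theta_j'\bar w .$$

Each $\bar w_i$ is a one-dimensional normal integral. The next theorem asks only for $\log p=o(n\rho^2)$, the condition that makes $\|b-\beta\|_\infty=o_p(\rho)$.

**Theorem 3.** Suppose that $\Sigma\succeq\kappa I$ and $\log p=o(n\rho^2)$. For $c>0$ put

$$T_1(c)=\sum_{j\in\mathcal J}\bar\Phi\Big(\frac c{v|a_j|\sqrt{\Omega_{jj}}}\Big),\qquad\Lambda=v^2\log(1+q)\,\|G\bar w\|_{\rm rel}.$$

The garrotte is path consistent if $\Lambda\to0$ and $T_1(c)\to0$ for some $c<1$. It is path consistent only if $\Lambda\to0$ and $T_1(c)\to0$ for every $c>1$.

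Correct selection remains possible when $\rho$ is of order $v\sqrt{\log p}$. At this scale a redundant variable may have a larger initial estimate than every important variable. Let $S=\Sigma_{\mathcal{JJ}}-\Sigma_{\mathcal{JI}}G\Sigma_{\mathcal{IJ}}$, and define

$$\gamma=\max_{i\in\mathcal I}\frac{(G\bar w)_i}{\beta_i},\qquad D_j=\max_{\tau>0}\frac{2\tau-|a_j|}{v\,(\Omega_{jj}\tau^4+2\gamma\tau^2+\gamma^2S_{jj})^{1/2}}.\tag{10}$$

Here $\gamma>0$, because $\bar w'G\bar w>0$ and $\bar w_i\beta_i>0$.

**Theorem 4.** Suppose that $\kappa I\preceq\Sigma\preceq\kappa^{-1}I$, $\log(1+s)=o(n\rho^2)$ and $\log p=O(n\rho^2)$. Let $P_n$ be the probability that some $\lambda$ is correct, and put $T_2(c)=\sum_{j\in\mathcal J}\bar\Phi(cD_j)$ for $c>0$.

(a) If $T_2(c)\to0$ for some $c<1$, then $P_n\to1$.

(b) If $P_n\to1$, then $T_2(c)\to0$ for every $c>1$.

(c) If $T_2(c)\to\infty$ for some $c>1$, then $P_n\to0$.

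### 2.4. Adaptive lasso

The adaptive lasso with weights $1/|b_j|$ is obtained from (2) by dropping the constraints and penalizing $\sum_j|d_j|$. Theorems 1–4 hold for it without change.

Indeed, when $b_{\mathcal I}$ has the signs of $\beta_{\mathcal I}$, lemma 1 holds with the left-hand side of (4) replaced by its absolute value. All our sufficiency proofs bound this absolute value. All our necessity proofs use either lemma 1 on the event that these signs agree, or the fact that $b_i=0$ forces $\hat\beta_i=0$.

## 3. Examples

In these examples $b$ is the least squares estimate and $p<n$. Any positive definite correlation matrix can then be realized as $X'X/n$ with centred columns.

### 3.1. Example 1

We first show that (9) is sharp. Let $s,q\to\infty$ and $\beta_i=\rho$ for $i\in\mathcal I$. Take the off-diagonal entries of $\Sigma$ to be $(2\kappa-1)/(s-1)$ within $\mathcal I$, $1-\kappa$ within $\mathcal J$, and $\sqrt{\kappa(1-\kappa)/s}$ between the two sets. Then

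$$\Sigma=\kappa I+ff'+\Big(\frac{s-2\kappa}{s-1}-\kappa\Big)\Pi .$$

Here $f$ has entries $\sqrt{\kappa/s}$ on $\mathcal I$ and $\sqrt{1-\kappa}$ on $\mathcal J$, and $\Pi$ projects onto the vectors that are supported on $\mathcal I$ and sum to 0. Hence $\Sigma\succeq\kappa I$ for large $s$, and $\Omega_{jj}\to1/\kappa$ for $j\in\mathcal J$.

Constant vectors are eigenvectors of $\Sigma_{\mathcal{II}}$ with eigenvalue $2\kappa$, so $(\theta_j'\beta_{\mathcal I}^{-1})^2=(1-\kappa)s/(4\kappa\rho^2)$. Every argument of $\bar\Phi$ in (8) therefore has square $\{2+o(1)\}(n/n^*)\log q$. If $\limsup n/n^*<1$, then $T\to\infty$. Under the assumption on $\rho$ in theorem 2, the whole path then misses the true model with probability tending to 1.

In particular this happens for $\kappa=1/2$, $\rho=1$ and $s=q=\lfloor n/3\rfloor$, although both hypotheses of Yuan and Lin's theorem hold with $\delta=\sqrt{\log(n)/n}$.

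Their coordinatewise conclusion can fail as well. Keep these values of $\kappa$, $\rho$ and $s$, but take a single redundant variable $j$. Then $T$ is bounded away from 0. Since $\Sigma_{\mathcal{II}}=I$, whenever $\hat\beta_j(\lambda)=0$ and $b_{\mathcal I}$ is positive we have $\hat\beta_i(\lambda)=(\beta_i^{\rm o}-\lambda/b_i)_+$. So $P\{\hat\beta_j(\lambda)=0\}\to1$ for some $\lambda\to0$ would imply path consistency, contrary to theorem 2. Their proof uses $Y'Y=O_p(n)$, which implicitly bounds $\|\beta\|_2$ and excludes these cases.

### 3.2. Example 2

Here selection succeeds but costs accuracy. Let $s=q=\lfloor n/3\rfloor$ and $\beta_1=\dots=\beta_s=1$. Put $\Sigma_{1i}=\Sigma_{i1}=1/(2\sqrt{s-1})$ for $2\le i\le s$, and let all other correlations vanish. The eigenvalues lie in $[1/2,3/2]$ and $T=0$, so the garrotte is path consistent.

For $j\in\mathcal J$ the variables $b_j=\xi_j$ are independent $\mathcal N(0,v^2)$. By (4), every correct $\lambda$ satisfies

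$$\lambda\ge\max_{j\in\mathcal J}\xi_j^2=\{2+o_p(1)\}v^2\log n .$$

The first row of $G$ has first entry $4/3$ and all other entries $-2/(3\sqrt{s-1})$. Thus $(Gb_{\mathcal I}^{-1})_1=-\{2/3+o_p(1)\}\sqrt s$, and (3) gives

$$P\{\mathcal E_\infty\ge\sigma^2\log(n)/(2\sqrt n)\}\to1 .$$

The initial estimate has maximal error $O_p\{\sqrt{\log(n)/n}\}$. Every correct point of the path is therefore worse by a factor of order at least $\sqrt{\log n}$. This matches (7), which also shows that no larger factor can occur when $p\le n$ and $\rho$ is bounded away from 0.

### 3.3. Example 3

Finally, the garrotte can select correctly where neither the lasso nor thresholding of its own initial estimate does. Let $p\to\infty$, $s=2$, $\beta_1=\beta_2=\rho$ and $\rho^2=\mu v^2\log p$ for a constant $\mu>0$. As in the first example of Yuan and Lin (2007), let $X_1$ and $X_2$ be orthogonal and let $X_3$ be equally correlated with both. We take this correlation to be $0.6$. The other predictors form pairs with a fixed correlation $r$, and each pair is orthogonal to all remaining predictors. Their variance inflation factor is $\omega=1/(1-r^2)$.

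Here $\gamma\sim\rho^{-2}$, and taking $\tau=1/\rho$ in (10) shows that $D_3\to\infty$. For $j>3$ we have $a_j=0$ and $S_{jj}=1$. The maximum in (10) is then at $\tau^2=\gamma/\sqrt\omega$, and

$$D_j^2\sim\frac{2\mu\log p}{1+\sqrt\omega}.$$

By theorem 4, $P_n\to1$ if $\mu>1+\sqrt\omega$ and $P_n\to0$ if $\mu<1+\sqrt\omega$.

In comparison, $\max_{j\in\mathcal J}|b_j|/\rho\to\sqrt{2\omega/\mu}$ in probability, so every threshold applied to $b$ fails when $\mu<2\omega$. For $\omega=9$ the two critical values are 4 and 18. The lasso has the correct signs only if $\xi_3+1.2\lambda\le\lambda$, so it fails with probability at least $1/2$ for every $\mu$.

## 4. Conclusion

We have determined when the garrotte turns every initial estimate of a given accuracy into a consistent selector, and at what rate it then estimates. For the original garrotte, a non-degenerate design and coefficients bounded away from 0, path consistency is equivalent to the single condition (8). That condition holds for almost all signs, but not for all.

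As in Yuan and Lin (2007), the results describe what the path contains, and they do not analyse tuning by cross-validation or $C_p$. The lower bounds concern the garrotte and the adaptive lasso rather than all selection methods. We have not found the sharp constant when $\rho$ is of order $v\sqrt{\log s}$, where the weights $1/b_i$ are no longer uniformly close to $1/\beta_i$ in relative terms.

## Appendix A

Throughout, $Q=\max_{j\in\mathcal J}|b_j\xi_j|$. We use three facts about normal vectors.

(G1) An $L$-Lipschitz function $F$ of a standard normal vector satisfies $\operatorname{var}(F)\le L^2$ and $P(|F-EF|>t)\le2\exp\{-t^2/(2L^2)\}$ (Boucheron *et al.*, 2013, theorems 3.20 and 5.6).

(G2) A seminorm $F$ of a centred normal vector satisfies $P(F\ge EF/2)\ge1/11$. To see this, write $F$ as a seminorm of a standard normal vector, with smallest Lipschitz constant $L$. It dominates the absolute value of an $\mathcal N(0,L^2)$ variable, so $EF\ge L\sqrt{2/\pi}$. By (G1), $EF^2\le(1+\pi/2)(EF)^2$, and the Paley–Zygmund inequality gives the claim.

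(G3) If $\zeta$ is centred normal with unit variances and $\operatorname{cov}(\zeta)\preceq LI$, then $E\prod_jf_j(\zeta_j)\le\prod_j\{Ef_j(\zeta_j)^L\}^{1/L}$ for all non-negative measurable $f_j$. This form of the Brascamp–Lieb inequality is theorem 1(i) of Chen *et al.* (2015).

### A.1. Proof of lemma 1

A vector $d\ge0$ solves (2) if and only if $Z_j'(Y-Zd)/n\le\lambda$ for all $j$, with equality when $d_j>0$. If $\lambda$ is correct, then $d_{\mathcal J}=0$, and $d_i>0$ and $b_i\beta_i>0$ for $i\in\mathcal I$.

Suppose that $Z_{\mathcal I}h=0$ for some $h\ne0$. The equalities give $\sum_ih_i=0$, so a small step along $h$ yields a second solution. Hence $X_{\mathcal I}$ has full rank. The equalities are now (3), and substituting (3) in the inequalities gives (4).

Conversely, the stated conditions produce a solution with the right signs. All solutions share the same $Zd$, by strict convexity of the squared error. Strictness in (4) therefore forces $d_{\mathcal J}=0$ in every solution, and full rank gives uniqueness.

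### A.2. Proof of theorem 1

By convexity and sign invariance, a vector remains in $\mathcal B$ when its coordinates are reduced in absolute value. Also, for any seminorm $F$, any $M\ge1$ and any $t$ with $\beta_{\mathcal I}^{-1}\pm t\in\mathcal W$,

$$F(\beta_{\mathcal I}^{-1}+Mt)\le\tfrac{M+1}2F(\beta_{\mathcal I}^{-1}+t)+\tfrac{M-1}2F(\beta_{\mathcal I}^{-1}-t)\le M\max_{\mathcal W}F.\tag{11}$$

*Sufficiency and upper bounds.* Assume full rank and (5). Suppose that $b-\beta\in M\mathcal B$, where $M\ge1$ and $M\eta\le1/2$. Then $b_i/\beta_i\ge1/2$, and $1/b_i=1/\beta_i+h_i/\beta_i^2$ with $|h_i|\le2|b_i-\beta_i|$. By (11), $F(b_{\mathcal I}^{-1})\le2M\max_{\mathcal W}F$. Moreover $|b_j|\le M\delta_j$ for $j\in\mathcal J$. Hence, for any $\mathcal B$-consistent $b$, the signs of $b_{\mathcal I}$ are right with probability tending to 1, and

$$\max_{j\in\mathcal J}|b_j\theta_j'b_{\mathcal I}^{-1}|=O_p(A),\qquad\|Gb_{\mathcal I}^{-1}\|=O_p(K),\qquad Q=O_p(\ell).\tag{12}$$

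If $\ell=o(\lambda)$ and $\lambda K_{\rm rel}\to0$, the left-hand sides of (4) are uniformly $o_p(1)$, and the right-hand side of (3) has relative error $o_p(1)$. Lemma 1 gives the sufficiency and the bound in part (b).

Next, by (5) and (12), with probability tending to 1,

$$\max_{j\in\mathcal J}|b_j\theta_j'b_{\mathcal I}^{-1}|<\tfrac12,\qquad\|e\|_{\rm rel}+2Q\|Gb_{\mathcal I}^{-1}\|_{\rm rel}<1 .$$

Then $\lambda=2Q+t$ is correct for all small $t>0$. Letting $t\downarrow0$ gives $\mathcal E\le\|e\|+2Q\|Gb_{\mathcal I}^{-1}\|=O_p(R)$. This is the upper bound in part (c). In the relative norm it is the sufficiency in part (a).

*Necessity of full rank, $\eta\to0$ and $A\to0$.* Assume path consistency for every $\mathcal B$-consistent $b$. Taking $b=\beta$ in lemma 1 gives full rank for large $n$. In the next two constructions, $b=\beta$ outside the subsequence under consideration.

If $\eta\ge c>0$ along a subsequence, choose $i\in\mathcal I$ with $|\beta_i|\le\delta_i/c$. Set $b_i=0$ and leave the other coordinates equal to those of $\beta$. This $b$ is $\mathcal B$-consistent and no $\lambda$ is correct. Hence $\eta\to0$.

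Once $\eta\le1/2$, every $w\in\mathcal W$ equals $b_{\mathcal I}^{-1}$ for some $b$ with $b_{\mathcal J}=0$ and $b-\beta\in2\mathcal B$. Indeed, if $w_i=1/\beta_i+h_i/\beta_i^2$, then $w_i\beta_i\ge1/2$ and $|1/w_i-\beta_i|\le2|h_i|$.

Suppose that $A\ge c>0$ along a subsequence, and let $(j,w)$ attain $A$. Take $b_{\mathcal I}^{-1}=w$ and $b_j=2/(\theta_j'w)$, with the other coordinates 0. Then $b-\beta\in(2+2/c)\mathcal B$. With probability at least $1/2$ we have $b_j\xi_j\ge0$, and then (4) fails for every $\lambda$. Hence $A\to0$.

*Lower bounds.* For the moment assume only full rank, $\eta\to0$ and $A\to0$. Let $w^*$ attain $K$, and let $j^*$ be the first index attaining $\Xi=\max_{j\in\mathcal J}\delta_j|\xi_j|$. For a constant $M\ge1$ define a $\mathcal B$-consistent estimate by

$$b_{\mathcal I}^{-1}=w^*,\qquad b_{j^*}=M\delta_{j^*}\operatorname{sgn}\xi_{j^*},\qquad b_j=0\text{ otherwise}.\tag{13}$$

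For large $n$ we have $MA\le1$, and (4) shows that every correct $\lambda$ satisfies $\lambda\ge M\Xi/2$.

Take $M=1$, write $z=Gw^*$, and put $f(e)=\inf\{\|e-\lambda z\|:\lambda>0,\ \lambda\ge\Xi/2\}$. By (3), $\mathcal E\ge f(e)$. For any $\lambda$ and $\lambda'$ in this range, the vectors $x=e-\lambda z$ and $y=-e-\lambda'z$ satisfy

$$x+y=-(\lambda+\lambda')z,\qquad e=\frac{\lambda'x-\lambda y}{\lambda+\lambda'}.$$

Therefore $\max\{f(e),f(-e)\}\ge\max(\|e\|,\Xi K/2)$. Since $(e,\xi)$ and $(-e,\xi)$ have the same law,

$$P(\mathcal E\ge R/6)\ge\tfrac12P\{\max(\|e\|,\Xi K/2)\ge R/6\}.$$

Either $E\|e\|\ge R/3$ or $\ell K\ge2R/3$. In both cases (G2) bounds the right-hand side below by $1/22$. This completes part (c). In the relative norm it shows that $R_{\rm rel}\to0$ is necessary, which completes part (a).

Finally, assume (5) and let $\lambda$ have the property in part (b). If $\lambda\le C\ell$ along a subsequence, use (13) with $M>4C$. Then $\lambda$ is not correct on the event $\Xi\ge\ell/2$, which has probability at least $1/11$. Hence $\ell=o(\lambda)$. Using (13) for the relative norm, (3) gives, with probability tending to 1,

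$$\lambda K_{\rm rel}\le\|\hat\beta_{\mathcal I}(\lambda)-\beta_{\mathcal I}\|_{\rm rel}+\|e\|_{\rm rel}=o_p(1).$$

Hence $\lambda K_{\rm rel}\to0$.

### A.3. Proof of corollary 1

Let $\mathcal X$ consist of the $\theta_j$ and the columns of $G$. Since $\theta_j'\Sigma_{\mathcal{II}}\theta_j\le1$, these $p$ vectors have Euclidean norm at most $1/\kappa$. Put $H=\max\{|x'w|:x\in\mathcal X,\ w\in\mathcal W\}$. For either ball of radius $\delta$ we have $\eta=\delta/\rho$, $A\le\delta H$, $K_\infty\le H$ and $K_{\rm rel}\le H/\rho$.

Also $\operatorname{var}(\xi_j)\le v^2$ and $\operatorname{var}(e_i)\le v^2/\kappa$, so

$$\ell=O(\delta v\sqrt{\log p}),\qquad E\|e\|_\infty=O\{v\sqrt{\log(1+s)}\}.$$

Part (c) follows because $H\le2\sqrt s/(\kappa\rho)$ when $\delta\le\rho$. The same bounds show that (5) holds if $\delta=o(\rho)$ and $\delta H\to0$.

Put $H_0=\max_{x\in\mathcal X}|x'\beta_{\mathcal I}^{-1}|$. By the Cauchy–Schwarz inequality, $H\le H_0+\delta\sqrt s/(\kappa\rho^2)$ for the $l_\infty$-ball, and $H\le H_0+\delta/(\kappa\rho^2)$ for the $l_2$-ball. By Hoeffding's inequality,

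$$H_0\le m\sqrt{\log p}/(\kappa\rho)\tag{14}$$

for all but a fraction $2p^{1-m^2/2}$ of the sign vectors. Letting $m\to\infty$ so slowly that $m\delta\sqrt{\log p}=o(\rho)$ proves parts (a) and (b).

### A.4. Proof of theorem 2

The following lemma provides a converse to the union bound.

**Lemma 2.** For each $n$, let $\zeta$ be a centred normal vector with unit variances and $\operatorname{cov}(\zeta)\preceq LI$, and let $t_j\in(0,\infty]$. Let $B_j$ be events with $P(B_j\mid\zeta_j=z)\ge\phi(z)$ for $z>t_j$. Suppose that $L$ and the non-decreasing function $\phi$ do not depend on $n$, and that $\phi(z)\to1$ as $z\to\infty$. Put $U=\sum_j\bar\Phi(t_j)$. If $P(\bigcup_jB_j)\to0$, then $U\to0$. If $U\to\infty$, then $P(\bigcup_jB_j)\to1$.

*Proof.* For a set of indices $J$, write $U_J=\sum_{j\in J}\bar\Phi(t_j)$. Applying (G3) to indicators gives $P(\zeta_j\le t_j\text{ for all }j\in J)\le\exp(-U_J/L)$. Hence

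$$P\Big(\bigcup_jB_j\Big)\ge1-\exp(-U_J/L)-U_J\{1-\phi(\min_jt_j)\}.$$

If $\min_jt_j\to\infty$ and $U\ge c>0$, the individual terms of $U$ tend to 0 uniformly, so we can choose $J$ with $U_J\to c$. Then

$$\liminf P\Big(\bigcup_jB_j\Big)\ge1-\exp(-c/L).\tag{15}$$

Choose $z_0$ with $\phi(z_0)\ge1/2$. Since $P(B_j)\ge\frac12\bar\Phi\{\max(t_j,z_0)\}$, the assumption $P(\bigcup_jB_j)\to0$ forces $\min_jt_j\to\infty$. Applying (15) along subsequences then gives $U\to0$.

If $U\to\infty$, replace each $t_j$ by $\max(t_j,u)$, where $\bar\Phi(u)=U^{-1/2}$. The hypotheses still hold and the new thresholds tend to infinity. The new sum is at least $U^{1/2}$, because $\bar\Phi\{\max(t,u)\}\ge\bar\Phi(t)\bar\Phi(u)$. So (15) holds for every $c$. ∎

We record some facts that are used for each of theorems 2–4. The least squares estimate satisfies $b-\beta\sim\mathcal N(0,v^2\Omega)$. Block inversion gives $S=(\Omega_{\mathcal{JJ}})^{-1}$ and $\xi=Sb_{\mathcal J}$. Consequently

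$$\operatorname{cov}(\xi)=v^2S,\qquad\operatorname{cov}(b_j,\xi_j)=v^2,\qquad1\le\Omega_{jj}\le\kappa^{-1},\qquad\kappa\le S_{jj}\le1.\tag{16}$$

Thus $Q=O_p\{v^2\log(1+q)\}$. Each theorem implies $\log(1+s)=o(n\rho^2)$, so $\|e\|_{\rm rel}$ and $\|b_{\mathcal I}-\beta_{\mathcal I}\|_{\rm rel}$ are $o_p(1)$. As in Appendix A.3, the $\theta_j$ and the columns of $G$ have Euclidean norm at most $1/\kappa$.

For any deterministic choice of signs, the variables

$$\zeta_j=\pm b_j/(v\sqrt{\Omega_{jj}}),\qquad j\in\mathcal J,\tag{17}$$

have covariance matrix at most $\kappa^{-1}I$. Given $\zeta_j=z>0$, the variable $\pm\xi_j$, with the same sign, is normal with mean $vz/\sqrt{\Omega_{jj}}$ and variance at most $v^2$. Therefore

$$P(b_j\xi_j\ge v^2z^2/2\mid\zeta_j=z)\ge\Phi(\sqrt\kappa\,z/2).\tag{18}$$

We now prove theorem 2. Let $t_j$ be the argument of $\bar\Phi$ in (8), and choose the signs in (17) so that $b_j\theta_j'\beta_{\mathcal I}^{-1}=\zeta_j/t_j$. With $u_i=b_i-\beta_i$,

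$$\frac1{b_i}-\frac1{\beta_i}=-\frac{u_i}{\beta_i^2}+\frac{u_i^2}{\beta_i^2b_i}.$$

The inner product of $\theta_j$ with the vector of first terms is centred normal with standard deviation $O(v/\rho^2)$. The vector of second terms has Euclidean norm $O_p(\sqrt s\,v^2/\rho^3)$, because $Eu_i^4=O(v^4)$. Since $\max_{j\in\mathcal J}|b_j|=O_p(v\sqrt{\log p})$,

$$\max_{j\in\mathcal J}|b_j\theta_j'b_{\mathcal I}^{-1}-\zeta_j/t_j|=O_p\Big(\frac{v^2\log p}{\rho^2}+\frac{v^3\sqrt{s\log p}}{\rho^3}\Big)=o_p\Big(\frac1{\log p}\Big).\tag{19}$$

The assumption on $\rho$ allows us to choose $\lambda_0$ with $v^2\log^2p=o(\lambda_0)$ and $\lambda_0\sqrt s=o(\rho^2)$. There is then a deterministic $\epsilon=o(1/\log p)$ such that, with probability tending to 1, both $Q/\lambda_0$ and the left-hand side of (19) are at most $\epsilon$.

We claim that

$$T_\pm=\sum_j\bar\Phi\{(1\pm2\epsilon)t_j\}=\{1+o(1)\}T+o(1).\tag{20}$$

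Choose $m$ with $m^2/\log p\to\infty$ and $\epsilon m^2\to0$. The terms with $t_j>m$ contribute at most $p\bar\Phi(m/2)=o(1)$ to each sum. The normal hazard rate at $t\ge0$ is at most $1+t$, so the logarithm of each remaining term changes by at most $2\epsilon m(1+2m)=o(1)$. This proves (20).

Suppose that $T\to0$. With probability at least $1-2T_--o(1)\to1$, all the left-hand sides of (4) at $\lambda_0$ are less than 1 in absolute value. Also $\lambda_0\|Gb_{\mathcal I}^{-1}\|_{\rm rel}=O_p(\lambda_0\sqrt s/\rho^2)=o_p(1)$. Lemma 1 gives path consistency.

Conversely, let $B_j=\{\zeta_j>(1+2\epsilon)t_j,\ b_j\xi_j\ge0\}$. If some $B_j$ occurs and the left-hand side of (19) is at most $\epsilon$, then (4) fails for every $\lambda$. By (18), lemma 2 applies with $U=T_+$. Path consistency therefore implies $T_+\to0$, and hence $T\to0$ by (20). If $T\to\infty$, then $T_+\to\infty$ and $P(\bigcup_jB_j)\to1$.

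### A.5. Proof of corollary 2

Keep the notation $t_j$ of the last proof. For the first statement use (14), with $m\to\infty$ so slowly that $m^2\log^2p=o(n\rho^2)$. Then $\min_jt_j^2/\log p\to\infty$, so $T\to0$.

In case (a), the inequality $\bar\Phi(t)\le t^{-2}$ gives $T\le\kappa^{-1}v^2\|\Sigma_{\mathcal{JI}}G\beta_{\mathcal I}^{-1}\|_2^2\to0$.

In case (b), put $y=\theta_j'\Sigma_{\mathcal{II}}\theta_j=\theta_j'\Sigma_{\mathcal Ij}$. The Cauchy–Schwarz inequality for the positive semidefinite matrix $\Sigma-\kappa I$ gives $y^2\le(y-\kappa\|\theta_j\|_2^2)(1-\kappa)$. Thus

$$\kappa\|\theta_j\|_2^2\le y-\frac{y^2}{1-\kappa}\le\frac{1-\kappa}4 .$$

Together with $\Omega_{jj}\le1/\kappa$, this gives $t_j^2\ge2(n/n^*)\log q$. Hence $T\le q\bar\Phi(\sqrt{2\log q})\to0$.

### A.6. Proof of theorem 3

With probability tending to 1, $b_{\mathcal I}^{-1}$ equals $\psi=(\psi_i(b_i))_{i\in\mathcal I}$. Each $\psi_i$ has Lipschitz constant at most $4/\rho^2$. By (G1), for every fixed $x$,

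$$P\Big\{|x'(\psi-\bar w)|>\frac{4v\|x\|_2}{\rho^2\sqrt\kappa}\,t\Big\}\le2\exp(-t^2/2).\tag{21}$$

A union bound over the columns of $G$ gives

$$\|G(b_{\mathcal I}^{-1}-\bar w)\|_{\rm rel}=O_p\{v\sqrt{\log(1+s)}/\rho^3\}=o_p(\rho^{-2}).\tag{22}$$

Put $r_j=b_j\theta_j'(b_{\mathcal I}^{-1}-\bar w)$. In the same way, $\max_j|r_j|=O_p\{v^2\log(p)/\rho^2\}=o_p(1)$. Now let $t_j=1/(v|a_j|\sqrt{\Omega_{jj}})$, and choose the signs in (17) so that $b_ja_j=\zeta_j/t_j$. Condition (4) reads

$$b_j\xi_j/\lambda+\zeta_j/t_j+r_j\le1 .$$

For sufficiency, choose $\lambda$ with $v^2\log(1+q)=o(\lambda)$ and $\lambda(\rho^{-2}+\|G\bar w\|_{\rm rel})\to0$. This is possible because $\Lambda\to0$. With probability at least $1-2T_1(c)$, all $|\zeta_j|/t_j$ are at most $c<1$. Moreover $Q/\lambda=o_p(1)$ and, by (22), $\lambda\|Gb_{\mathcal I}^{-1}\|_{\rm rel}=o_p(1)$. Lemma 1 gives path consistency.

For necessity, assume path consistency and fix $c>1$. When $\max_j|r_j|<c-1$, each event $\{\zeta_j>ct_j,\ b_j\xi_j\ge0\}$ excludes every $\lambda$. Lemma 2 and (18) give $T_1(c)\to0$.

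In particular $\max_j|\zeta_j|/t_j\le2$ with probability tending to 1. Hence, with probability tending to 1, every correct $\lambda$ is at least $\max_jb_j\xi_j/4$. Define $t$ by $\bar\Phi(t)=1/(4q)$, so that $t^2$ is of exact order $\log(1+q)$. Apply lemma 2 along subsequences, with all thresholds equal to $t$ and $B_j=\{b_j\xi_j\ge v^2t^2/2\}$. Its hypothesis holds by (18), and $U=1/4$, so $\liminf P(\bigcup_jB_j)>0$. With probability bounded away from 0, therefore, (3) and (22) give

$$\mathcal E_{\rm rel}\ge\tfrac18v^2t^2\|Gb_{\mathcal I}^{-1}\|_{\rm rel}-\|e\|_{\rm rel}=\tfrac18v^2t^2\|G\bar w\|_{\rm rel}-o_p(1).$$

Hence $\Lambda\to0$.

### A.7. Proof of theorem 4

*Reduction.* Bounds (21) and (22) remain valid. We first show that $\max_j|r_j|=o_p(1)$ still holds. The upper bound on $\Sigma$ gives $\sum_j\|\theta_j\|_2^2\le s/\kappa^4$. Number the redundant variables $k=1,\dots,q$ by decreasing $\|\theta_k\|_2$, so that $\|\theta_k\|_2\le\kappa^{-2}\min(1,\sqrt{s/k})$. Apply (21) and the normal tail bound for $b_k$ at a large multiple of $\sqrt{\log(1+k)}$, and sum over $k$. This gives

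$$\max_k|r_k|=O_p\Big\{\frac{v^2}{\rho^2}\max_k\min(1,\sqrt{s/k})\log(1+k)\Big\}=O_p\Big\{\frac{v^2\log(1+s)}{\rho^2}\Big\}=o_p(1).$$

With probability tending to 1, both $\beta^{\rm o}$ and $b_{\mathcal I}$ have the signs of $\beta_{\mathcal I}$. The right-hand side of (3) then has these signs exactly when

$$1/\lambda>\hat\gamma=\max_{i\in\mathcal I}(Gb_{\mathcal I}^{-1})_i/\beta_i^{\rm o}.$$

The same maximum with $\beta_i$ in place of $\beta_i^{\rm o}$ is positive, because $G$ is positive definite, and it equals $\gamma+o_p(\rho^{-2})$ by (22). Since $\|e\|_{\rm rel}=o_p(1)$ and $\log p=O(n\rho^2)$, we obtain $\hat\gamma>0$ and

$$\hat\gamma=\gamma\{1+o_p(1)\}+o_p(\rho^{-2}),\qquad Q=O_p(\rho^2).\tag{23}$$

*One redundant variable.* Fix $j$ and suppress it in the notation. Put $\alpha=|a_j|$ and $(x,y)=\pm(b_j,\xi_j)$, using the sign of $a_j$, or the plus sign if $a_j=0$. The left-hand side of (4) is $x(y/\lambda+\alpha)+r_j$.

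The ratio in (10) is non-positive at $\tau=0$, is positive for $\tau>\alpha/2$ and tends to 0 at infinity. It therefore has a maximizer $\tau>\alpha/2$. With $V=\Omega_{jj}\tau^4+2\gamma\tau^2+\gamma^2S_{jj}$, the first-order condition is

$$V=\tau(2\tau-\alpha)(\Omega_{jj}\tau^2+\gamma).$$

In place of (17) we now use $\zeta_j=(\tau^2x+\gamma y)/(v\sqrt V)$, which is standard normal by (16). Its covariances with $x$ and $y$ are

$$m_1=v(\Omega_{jj}\tau^2+\gamma)/\sqrt V,\qquad m_2=v(\tau^2+\gamma S_{jj})/\sqrt V .$$

Both are at least $v\kappa^{3/2}$, since $V\le(\tau^2+\gamma)^2/\kappa$. The first-order condition and the identity $\tau^2m_1+\gamma m_2=v\sqrt V$ give

$$D_jm_1=1/\tau,\qquad\gamma D_jm_2+\alpha=\tau.\tag{24}$$

In particular $\alpha<\tau$.

*Part (a).* Both $\tau^2x+\gamma y$ and $\tau^2x-\gamma y$ have variance at most $v^2V$. So, with probability at least $1-4T_2(c)$, we have $\tau^2|x|+\gamma|y|\le c(2\tau-\alpha)$ for every $j$. The inequality between arithmetic and geometric means then gives

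$$|x|(\gamma|y|+\alpha)\le\frac{(\tau^2|x|+\gamma|y|+\alpha)^2}{4\tau^2}\le\Big(\frac{1+c}2\Big)^2<1 .$$

On this event $\gamma Q\le1$, so $|\hat\gamma-\gamma|Q=o_p(1)$ by (23). With probability tending to 1, all the left-hand sides of (4) are thus less than 1 in absolute value at $1/\lambda=\hat\gamma$. By continuity the same holds for slightly larger $1/\lambda$, and such a $\lambda$ is correct.

*Parts (b) and (c).* Fix $c>1$ and let

$$B_j=\{x>0,\ y>0,\ x(\gamma y+\alpha)\ge\sqrt c\}.$$

Given $\zeta_j=z>cD_j$, the variables $x$ and $y$ are normal with means $zm_1$ and $zm_2$ and variances at most $v^2/\kappa$. With conditional probability at least

$$\phi(z)=1-2\bar\Phi\{\kappa^2(1-c^{-1/2})z\},$$

both are at least $c^{-1/2}$ times their means. Then $x\ge\sqrt c\,D_jm_1$ and $y\ge D_jm_2$, so $B_j$ occurs by (24).

The coefficients $\tau^2/\sqrt V$ and $\gamma/\sqrt V$ in $\zeta_j$ are at most $\kappa^{-1/2}$. The vectors $b_{\mathcal J}/v$ and $\xi/v$ both have covariance matrix at most $\kappa^{-1}I$. By the triangle inequality for standard deviations, $\operatorname{cov}(\zeta)\preceq4\kappa^{-2}I$. Hence lemma 2 applies with $U=T_2(c)$.

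On $B_j$, for every $\lambda$ with $1/\lambda>\hat\gamma$, (23) shows that the left-hand side of (4) is at least

$$x(\hat\gamma y+\alpha)+r_j\ge\sqrt c\,\{1-o_p(1)\}-o_p(1),$$

where the remainders do not depend on $j$ or $\lambda$. Therefore $P_n\le1-P(\bigcup_jB_j)+o(1)$, and the two conclusions of lemma 2 give parts (b) and (c).

## References

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009) Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, **37**, 1705–1732.

Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities: a Nonasymptotic Theory of Independence*. Oxford: Oxford University Press.

Breiman, L. (1995) Better subset regression using the nonnegative garrote. *Technometrics*, **37**, 373–384.

Candès, E. J. and Plan, Y. (2009) Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.*, **37**, 2145–2177.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015) Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, **280**, 643–689.

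van de Geer, S., Bühlmann, P. and Zhou, S. (2011) The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). *Electron. J. Statist.*, **5**, 688–749.

Huang, J., Ma, S. and Zhang, C.-H. (2008) Adaptive Lasso for sparse high-dimensional regression models. *Statist. Sin.*, **18**, 1603–1618.

Wainwright, M. J. (2009) Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, **55**, 2183–2202.

Yuan, M. and Lin, Y. (2007) On the non-negative garrotte estimator. *J. R. Statist. Soc.* B, **69**, 143–161.

Zhang, J., Jeng, X. J. and Liu, H. (2008) Some two-step procedures for variable selection in high-dimensional linear regression. *Preprint* arXiv:0810.1644.

Zhao, P. and Yu, B. (2006) On model selection consistency of Lasso. *J. Mach. Learn. Res.*, **7**, 2541–2563.

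Zhou, S., van de Geer, S. and Bühlmann, P. (2009) Adaptive Lasso for high dimensional regression and Gaussian graphical modeling. *Preprint* arXiv:0903.2515.

Zou, H. (2006) The adaptive lasso and its oracle properties. *J. Am. Statist. Ass.*, **101**, 1418–1429.
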